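\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newcommand{\tp}{^{\top}}
\newcommand{\iv}{^{-1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}
\begin{frontmatter}

\title{Convex LQ Control at Nearly Brunovsky Speed, without Brunovsky Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n$ states and $m$ inputs, the Brunovsky form cuts the serial cost of a Riccati stage from $O(n^3)$ to $O(n^2m)$.
However, the total work stays cubic, and the transformation can be exponentially ill-conditioned.
We attain $O(n^2m)$ total work per stage, up to polylogarithmic factors, without any canonical form.
After a one-time setup on the dynamics, our randomized method solves linear-quadratic problems with dense, time-varying, convex stage costs.
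Conditioning and accuracy enter only through logarithms.
When the data and transition matrices are polynomially bounded, logarithmically many bits of precision suffice.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) repeatedly solves linear-quadratic (LQ) problems whose weights change from stage to stage and from one interior-point iteration to the next.
With $n$ states, $m\le n$ inputs and horizon $N$, the Riccati recursion spends $O(Nn^3)$ operations on each of them, although there are only $Nm$ degrees of freedom.
\cite{yoj} observed that a stage costs $O(n^2m)$ once a linear time-invariant (LTI) plant is in Brunovsky form, and \cite{yj} set out to compute the required transformation reliably.
Two obstacles remain.
Every weight must be moved into the new coordinates, so the cubic work is parallelized but not removed.
Also, for many stable plants \emph{every} Brunovsky transformation has a condition number exponential in $n/m$ (Fact~\ref{fact:brun}).

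We show that the speedup does not need the form.
For convex stage costs with a known condition bound $\kappa$, a randomized algorithm solves the LQ problem to relative accuracy $\varepsilon$ in
\begin{equation}\label{eq:work}
  \Ot(Nn^2m)+O\big(Nn^2\log(1/\varepsilon)\big)
\end{equation}
operations \emph{in total}.
For bounded $m$, this is nearly the cost of reading dense weights.
The dynamics need a one-time setup, of cost $\Ot(n^3)$ if they are time-invariant and $O(Nn^3)$ otherwise.
Controllability is not required.
If the data and transition matrices are polynomially bounded, the algorithm works with logarithmically many bits.
In exact arithmetic, fast matrix multiplication gives more for the weights produced by an interior-point method.
For an LTI plant with $O(n)$ fixed constraints per stage and $N\ge n/m$, the work per stage and per digit of accuracy falls to $\Ot(mn^{1.38})$.

The key is that the weights can be replaced by a multiple of the identity plus terms of average rank $\Ot(m)$, while the cost of every homogeneous trajectory changes by at most a constant factor.
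We find these terms from $\Ot(m)$ matrix-vector products per stage on average, without factoring any weight.

Notation: $\text{col}(\cdot)$ and $\text{blkdiag}(\cdot)$ are vertical and diagonal concatenation, and $\norm{\cdot}$ is the Euclidean or spectral norm.
We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$.
The accuracy $\varepsilon$ and failure probability $\delta$ lie in $(0,1/2)$, and $\Ot$ hides a fixed power of $\log(Nn\kappa/\delta)$.
An operation is an arithmetic operation, comparison, square root, or Gaussian or Bernoulli draw.
Arithmetic is exact except in Section~\ref{subsec:bits}.

\section{Roadmap}
\begin{enumerate}\addtocounter{enumi}{-1}
  \item Section~\ref{sec:prelim} states the problem and recalls the existing solvers and the randomized tools that we borrow.
  \item Section~\ref{subsec:compress} compresses the weights, given a rough approximation of the reduced Hessian.
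  \item Section~\ref{subsec:solve} supplies that approximation by continuation and proves~\eqref{eq:work} and the subquadratic bound.
  \item Section~\ref{subsec:bits} accounts for rounding errors, and Section~\ref{sec:compare} compares operation counts.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{The LQ Problem}

Let $z_k=\text{col}(x_k,u_k)\in\mathbb R^{n+m}$ and $u=\text{col}(u_k)_{k=0}^{N-1}$. We consider
\begin{equation}\label{eq:lq}
\begin{aligned}
  \min_u\quad & J(u)=\sum_{k=0}^{N-1}\Big(\tfrac12 z_k\tp W_kz_k+w_k\tp z_k\Big),\\
  \text{s.t.}\quad & x_{k+1}=A_kx_k+B_ku_k+c_k,\quad x_0\text{ given}.
\end{aligned}
\end{equation}
A terminal cost is covered by adding a stage with a dummy input.
The plant is LTI if $A_k=A$ and $B_k=B$ for all $k$.
Eliminating the states gives $z_k=\bar z_k+Z_ku$.
Define the reduced Hessian and its unit-weight counterpart,
\begin{equation*}
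  H=\sum_k Z_k\tp W_kZ_k,\qquad H_0=\sum_k Z_k\tp Z_k\succeq I.
\end{equation*}

\begin{assum}\label{ass}
  For a known $\kappa\ge2$, we have $0\preceq W_k\preceq\kappa I$ for all $k$, and $H\succeq H_0$.
\end{assum}

This holds if $I\preceq W_k\preceq\kappa I$.
More generally, any problem with $W_k\succeq0$ and a unique minimizer $u^*$ satisfies it for some $\kappa$ after $J$ is scaled.
We call $u$ an \emph{$\varepsilon$-solution} if
\begin{equation*}
  J(u)-J(u^*)\le\varepsilon\big(J(0)-J(u^*)\big).
\end{equation*}

\subsection{The Riccati Recursion and Its Alternatives}

\cite{rao} used the Riccati recursion for the Newton steps of an interior-point method.
With a fixed constraint matrix $C\in\mathbb R^{n_c\times(n+m)}$, those steps have weights
\begin{equation}\label{eq:ipm}
  W_k=W+C\tp D_kC,\qquad D_k\succeq 0\text{ diagonal}.
\end{equation}
The $D_k$ vary with $k$ and become badly scaled near the solution, so a bound polynomial in $\kappa$ is of little use.
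Condensing eliminates all states, at a cost superlinear in $N$~\citep{frison}.
\cite{axehill} condensed segments of the horizon instead, and we use this device below.

Quadratic cost per stage is known in special situations.
The Chandrasekhar recursions of \cite{morf} need constant weights.
\cite{nielsen} update an existing factorization after a change of low total rank.
Neither covers weights that change arbitrarily at every stage.

\subsection{The Brunovsky Route}

For a controllable pair with $\text{rank}\,B=m$, a Brunovsky transformation $(T,F,G)$ satisfies $T(A+BF)T\iv=A_b$ and $TBG=B_b$, where $(A_b,B_b)$ consists of $m$ integrator chains~\citep{brunovsky}.
The longest chain has length $\mu\ge n/m$.
The method of \cite{yoj} takes time $O(n^3+Nn^2m)$ on $N$ processors, each of which transforms one weight at cubic cost.
\cite{yj} optimize the conditioning over a family of such transformations.
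The following elementary observation limits what any such optimization can achieve.

\begin{fact}\label{fact:brun}
  Every Brunovsky transformation satisfies $\norm T\norm{T\iv}\ge1/\norm{A^{\mu-1}}$.
  If $A=A\tp$ and $\norm A\le1$, then also $\norm T\norm{T\iv}\ge2^{\mu-2}$.
\end{fact}

\begin{pf}
  Assume $\mu\ge2$, and let $t_1,\dots,t_\mu$ be the rows of $T$ in the longest chain.
  For $i<\mu$ we have $t_iB=0$, so $t_{i+1}=t_iA$.
  Comparing $\norm{t_\mu}$ with $\norm{t_1}$ gives the first bound.
  For the second, combine these rows using the coefficients of the monic Chebyshev polynomial of degree $\mu-1$.
  The coefficient vector has norm at least $1$, and the resulting row has norm at most $2^{2-\mu}\norm{t_1}$.
  \hfill$\blacksquare$
\end{pf}

\subsection{Randomized Matrix Approximation}

\cite{ss} approximated a sum of rank-one matrices by sampling terms according to their leverage, and \cite{rt} used random compression to precondition least squares.
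\cite{lmp} and \cite{klmms} obtained sampling probabilities by gradually lowering a regularization parameter.
We borrow all three ideas.
They do not apply directly, because splitting a dense $W_k$ into rank-one terms already requires a factorization.
Sampling whole summands~\citep{silva} does not lower their rank.

We therefore combine the randomized Nystr\"om approximation~\citep{hmt,ftu} with unbiased random truncation of a telescoping sum~\citep{rg}.
\cite{pota} applied such truncation to conjugate gradients.
What we add is a spectral guarantee for a sum of many matrices that are known only through products, and a fast way to draw the required samples along a trajectory.

Three published inequalities are used.

\begin{fact}\label{fact:prob}
\begin{enumerate}[(i)]
  \item \citep[Lemma~1]{lm} Let $\zeta=\sum_i a_i(\chi_i^2-1)$, with $a_i\ge0$ not all zero and independent standard Gaussians $\chi_i$.
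  For $x>0$, each of the events $\zeta\le-2\norm a\sqrt x$ and $\zeta\ge2\norm a\sqrt x+2x\max_ia_i$ has probability at most $e^{-x}$.
  \item \citep[Thm.~1.4]{tropp} Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\norm{X_i}\le\rho$ and $\norm{\sum_i\Ex X_i^2}\le v$.
  Then $\norm{\sum_iX_i}\ge a$ has probability at most $2d\exp(-a^2/(2v+2\rho a/3))$.
  \item \citep[Cor.~3.3]{tropp} For fixed symmetric $M$ and random symmetric $X$, $\Ex\tr e^{M+X}\le\tr\exp(M+\log\Ex e^X)$.
\end{enumerate}
\end{fact}

\section{Main results}

Our aim is a preconditioner for $H$ that is itself an LQ problem with low-rank weights.
The numbers $\tr(W_kZ_kH\iv Z_k\tp)$ measure how much each stage contributes to $H$.
They sum to $Nm$, so the average stage contributes $m$, however large $n$ is.
We first turn this count into a compression scheme.
We then show that the compressed problem is cheap both to solve and to sample from, so that each compression can guide the next.

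\subsection{Low-Rank Compression of the Weights}\label{subsec:compress}

Put $q=\min(2n,4Nm)$ and $\eta=1/N$.
Let $\beta$ be the least power of two above $c\log(Nn/\delta)$, where $c$ is a sufficiently large absolute constant.

\begin{thm}\label{thm:compress}
  Let $W_k\succeq0$. Suppose that $\Hh\succ0$ and matrices $\Sigma_k$ of rank at most $q$ satisfy
  \begin{equation}\label{eq:hyp}
  \begin{gathered}
    H\preceq2\Hh,\qquad \Sigma_k\succeq Z_k\Hh\iv Z_k\tp,\\
    \sum_k\tr(W_k\Sigma_k)\le4Nm.
  \end{gathered}
  \end{equation}
  With probability at least $1-\delta$, steps (a--c) draw $O(\beta^3Nm)$ vectors in total from the laws $\mathcal N(0,\Sigma_k)$ and multiply each once by its $W_k$.
  They return matrices $L_k$, with $O(\beta^3Nm)$ columns in total, such that
  \begin{equation}\label{eq:approx}
    \pm\Big(\sum_kZ_k\tp L_kL_k\tp Z_k-H\Big)\preceq\tfrac18\Hh .
  \end{equation}
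\end{thm}

Let $j_*=\lceil\log_2(\beta q)\rceil$, so that $j_*+1\le\beta$ and $2^{j_*}\le2\beta q$.
Group the column indices as $\mathcal I_0=\{1\}$ and $\mathcal I_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le j_*$.
Each stage $k$ is treated independently as follows.
\begin{enumerate}[(a)]
  \item Draw $\beta$ vectors $g\sim\mathcal N(0,\Sigma_k)$. Let $\hat\tau_k$ be $2\eta$ plus twice the average of $g\tp W_kg$.
  \item For $j=0,\dots,j_*$, keep group $j$ independently with probability
  \begin{equation*}
    p_{kj}=\min\big(1,\;2\beta^2\hat\tau_k/2^j\big).
  \end{equation*}
  Let $s_k=2^j$ for the last group kept, or $s_k=0$ if none is kept.
  \item Draw a matrix $S$ with $s_k$ fresh $\mathcal N(0,\Sigma_k)$ columns. Compute
  \begin{equation}\label{eq:chol}
  \begin{gathered}
    S\tp W_kS+\eta I=U\tp U,\\
    [\,\ell_{k1}\ \dots\ \ell_{ks_k}\,]=W_kSU\iv,
  \end{gathered}
  \end{equation}
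  where $U$ is the upper triangular Cholesky factor.
  The columns of $L_k$ are $\ell_{ki}/\sqrt{p_{kj}}$, for all kept groups $j$ and all $i\in\mathcal I_j$.
\end{enumerate}
Since $U$ is triangular, $\ell_{ki}$ depends only on the first $i$ columns of $S$.
In the analysis we may therefore suppose that all $2^{j_*}$ columns were drawn in advance, independently of steps (a) and (b).

The proof rests on a lemma about the part of a weight that the first $s$ columns miss.

\begin{lem}\label{lem:residual}
  Fix $k$ and $s\ge1$, and let $\tau_k=\tr(W_k\Sigma_k)$.
  Put $\lambda=\beta\tau_k/s$ if $s<\beta q$, and $\lambda=0$ otherwise.
  The matrix $W_k^{(s)}=W_k-\sum_{i\le s}\ell_{ki}\ell_{ki}\tp$ is positive semidefinite, and with probability at least $1-qe^{-\beta/24}$,
  \begin{equation}\label{eq:residual}
    \norm[\big]{\Sigma_k^{1/2}W_k^{(s)}\Sigma_k^{1/2}}\le2\eta/s+\lambda .
  \end{equation}
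\end{lem}

\begin{pf}
  The proof is in Appendix~\ref{app}. \hfill$\blacksquare$
\end{pf}

We can now prove Theorem~\ref{thm:compress}.

\begin{pf}
  The average in step (a) is a weighted sum of squared standard Gaussians with mean $\tau_k$.
  Its weights $a$ satisfy $\norm a\le\tau_k/\sqrt\beta$ and $\max_ia_i\le\tau_k/\beta$.
  By Fact~\ref{fact:prob}(i) with $x=\beta/16$, it lies in $[\tau_k/2,2\tau_k]$ except with probability $2e^{-\beta/16}$.
  We use only the weaker consequence
  \begin{equation}\label{eq:tau}
    \tau_k+\eta\le\hat\tau_k\le4\tau_k+3\eta .
  \end{equation}
  Condition on Gaussian vectors for which~\eqref{eq:tau} and~\eqref{eq:residual} hold for all $k$ and all $s=1,2,4,\dots,2^{j_*}$.
  The remaining randomness is in the indicators $\xi_{kj}$ of the kept groups.

  For $X\succeq0$, write $\phi_k(X)=\Hh^{-1/2}Z_k\tp XZ_k\Hh^{-1/2}$.
  By~\eqref{eq:hyp},
  \begin{equation*}
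    \norm{\phi_k(X)}=\norm{X^{1/2}Z_k\Hh\iv Z_k\tp X^{1/2}}\le\norm{\Sigma_k^{1/2}X\Sigma_k^{1/2}} .
  \end{equation*}
  Put $\Delta_{kj}=\phi_k(\sum_{i\in\mathcal I_j}\ell_{ki}\ell_{ki}\tp)$.
  Multiplied by $\Hh^{-1/2}$ on both sides, the error in~\eqref{eq:approx} equals
  \begin{equation}\label{eq:split}
    \sum_{k,j}\Big(\frac{\xi_{kj}}{p_{kj}}-1\Big)\Delta_{kj}-\sum_k\phi_k\big(W_k^{(2^{j_*})}\big).
  \end{equation}
  By~\eqref{eq:residual} with $\lambda=0$, the second sum has norm at most $2N\eta/(\beta q)\le1/16$.

  Consider the first sum.
  For $j\ge1$ we have $\Delta_{kj}\preceq\phi_k(W_k^{(2^{j-1})})$, and $\norm{\Delta_{k0}}\le\norm{\phi_k(W_k)}\le\tau_k$.
  Hence~\eqref{eq:residual} and~\eqref{eq:tau} give
  \begin{equation*}
    \norm{\Delta_{kj}}\le2\beta\hat\tau_k/2^j\qquad\text{for all }j.
  \end{equation*}
  Terms with $p_{kj}=1$ vanish, and the others satisfy $\norm{\Delta_{kj}}/p_{kj}\le1/\beta$.
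  Each term is thus centered, has norm at most $1/\beta$, and has second moment at most $\Delta_{kj}/\beta$.
  Moreover, $\sum_{k,j}\Delta_{kj}\preceq\Hh^{-1/2}H\Hh^{-1/2}\preceq2I$.
  Apply Fact~\ref{fact:prob}(ii) with $\rho=1/\beta$, $v=2/\beta$ and $a=1/16$.
  The first sum in~\eqref{eq:split} has norm at most $1/16$, except with probability $2Nme^{-\beta/1100}$.
  This proves~\eqref{eq:approx}.

  Step (a) uses $N\beta$ vectors.
  The number of vectors in step (c), and hence of output columns, is at most $\sum_{k,j}2^j\xi_{kj}$.
  Since $\sum_k\hat\tau_k\le19Nm$, this sum has mean at most $38\beta^3Nm$.
  Its terms are independent and at most $8\beta Nm$.
  By the scalar Chernoff bound, it exceeds $76\beta^3Nm$ with probability at most $e^{-\beta}$.
  The total failure probability is at most
  \begin{equation*}
    2Ne^{-\beta/16}+N\beta qe^{-\beta/24}+2Nme^{-\beta/1100}+e^{-\beta},
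  \end{equation*}
  which is below $\delta$ when $c$ is large. \hfill$\blacksquare$
\end{pf}

\subsubsection{Example of Theorem~\ref{thm:compress}}
The proof does not use the dynamics, so take $Nm=n+m$, $Z_k=\Hh=\Sigma_k=I$ and $W_k=I/N$.
Then $H=I$, and every stage has $\tau_k=m$.
Keeping the first $s$ columns at every stage recovers at most $s$ of the total trace $n+m$.
A fixed truncation therefore needs $s$ of order $n$.
Step (b) instead gives most stages $\Ot(m)$ columns and a few stages many more, with weights that compensate for the omissions.

\subsection{Solving the LQ Problem}\label{subsec:solve}

Theorem~\ref{thm:compress} needs a matrix $\Hh$ that is already close to $H$.
The next theorem, our main result, removes this circularity.

\begin{thm}\label{thm:main}
  Let Assumption~\ref{ass} hold.
  There is a setup, depending only on the $A_k$ and $B_k$, that costs $O(n^3\log2n)$ for an LTI plant and $O(Nn^3)$ in general.
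  After it, with probability at least $1-\delta$, steps (d--f) return an $\varepsilon$-solution of~\eqref{eq:lq} using
  \begin{itemize}
    \item $\Ot(Nm)+O(N\log(1/\varepsilon))$ products of a weight $W_k$ with a vector, and
    \item $\Ot(Nn^2m)+O(Nn^2\log(1/\varepsilon))$ other operations.
  \end{itemize}
  For dense weights, the total work is therefore~\eqref{eq:work}.
\end{thm}

We first describe the setup.
Let $\nu$ be the largest power of two with $\nu m\le n$.
Cut the horizon into segments of $\nu$ stages, the last possibly shorter.
Along a trajectory with $x_0=0$ and $c_k=0$, let $y_b$ stack the first state and all the inputs of segment $b$, omitting $x_0$ when $b=0$.
There are matrices $E_k$ and $\Psi_b$ such that, for $k$ in segment $b$,
\begin{equation*}
  Z_ku=E_ky_b,\qquad x_{(b+1)\nu}=\Psi_by_b .
\end{equation*}
Let $G_b$ be the sum of $E_k\tp E_k$ over the segment, so $G_b\succeq I$.
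Each $y_b$ has dimension at most $q$, and there are at most $\max(1,4Nm/n)$ segments.

The setup stores $\Psi_b$ and $G_b$, together with their analogues for every dyadic subinterval of a segment.
Merging two adjacent intervals takes $O(1)$ products of matrices of size at most $2n$.
There are $O(N)$ merges in general.
For an LTI plant only the length of an interval matters, so $O(\log2n)$ merges suffice.
The binary expansion of $k-b\nu$ splits the stages of segment $b$ that precede $k$ into at most $\log_2(2n)$ dyadic intervals.
A product with $E_k$ or $E_k\tp$ thus costs $O(n^2\log2n)$, and $E_k$ is never formed.

A \emph{model} is a matrix
\begin{equation}\label{eq:model}
  \Hh=tH_0+\sum_kZ_k\tp L_kL_k\tp Z_k,\qquad t\ge1,
\end{equation}
represented by $t$ and the $L_k$.
With $\theta=1/(2\kappa\sum_b\tr G_b)$, we attach to it the covariances
\begin{equation}\label{eq:sigma}
  \Sigma_k=Z_k\Hh\iv Z_k\tp+\theta E_kE_k\tp .
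\end{equation}
The solver is as follows.
\begin{enumerate}[(a)]\setcounter{enumi}{3}
  \item Start from the model with empty $L_k$ and with $t$ the least power of two above $2\kappa$.
  \item While $t>1$, run steps (a--c) with~\eqref{eq:sigma}, replace the $L_k$ by the output, and halve $t$.
  \item Starting from $u=0$, repeat $u\leftarrow u-\frac12\Hh\iv\nabla J(u)$.
\end{enumerate}

\begin{lem}\label{lem:model}
  Suppose that the $L_k$ in~\eqref{eq:model} have $r$ columns in total.
  After $O(rn^2\log2n+Nn^2m)$ operations, a product with $\Hh\iv$ costs $O(Nnm)$ and a draw from any $\mathcal N(0,\Sigma_k)$ costs $O(n^2\log2n)$.
  Each $\Sigma_k$ has rank at most $q$.
\end{lem}

\begin{pf}
  We have $u\tp\Hh u=\sum_by_b\tp V_by_b$, where
  \begin{equation*}
    V_b=tG_b+\sum_{k\text{ in segment }b}(E_k\tp L_k)(E_k\tp L_k)\tp\succeq I .
  \end{equation*}
  Each column of an $L_k$ adds $O(n^2\log2n)$ to the cost of forming the $V_b$.
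  Run the Riccati recursion backward over the segments, starting from a zero cost-to-go.
  Writing $y_b=\text{col}(x,v)$, it completes the square
  \begin{equation}\label{eq:riccati}
    y_b\tp(V_b+\Psi_b\tp P_{b+1}\Psi_b)y_b=x\tp P_bx+e_b\tp R_be_b
  \end{equation}
  with $e_b=v-K_bx$.
  This costs $O(q^3)$ per segment, or $O(Nn^2m)$ in all.

  Summing~\eqref{eq:riccati} gives $u\tp\Hh u=\sum_be_b\tp R_be_b$.
  Therefore $\Hh\iv=\Omega\,\text{blkdiag}(R_b\iv)\,\Omega\tp$, where $\Omega:e\mapsto u$ simulates the closed loop.
  Applying $\Hh\iv$ takes one backward and one forward sweep, at $O(q^2)$ per segment.

  If $u\sim\mathcal N(0,\Hh\iv)$, then the $e_b$ are independent with covariances $R_b\iv$.
  The covariance $\Xi_b$ of $y_b$ thus satisfies $\Xi_0=R_0\iv$ and
  \begin{equation*}
    \Xi_b=\begin{bmatrix}I\\K_b\end{bmatrix}\Psi_{b-1}\Xi_{b-1}\Psi_{b-1}\tp\begin{bmatrix}I\\K_b\end{bmatrix}\tp+\begin{bmatrix}0&0\\0&R_b\iv\end{bmatrix}.
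  \end{equation*}
  Compute these matrices and the Cholesky factors of $\Xi_b+\theta I$, again at $O(q^3)$ per segment.
  Since $\Sigma_k=E_k(\Xi_b+\theta I)E_k\tp$, the rank bound holds, and a draw needs one product with the factor and one with $E_k$.
  \hfill$\blacksquare$
\end{pf}

We now prove Theorem~\ref{thm:main}.

\begin{pf}
  For $t\ge1$, put $H(t)=H+tH_0$.
  We show that every model in the algorithm satisfies
  \begin{equation}\label{eq:inv}
    \pm\big(\Hh-H(t)\big)\preceq\tfrac12H(t).
  \end{equation}
  Initially this holds with $1/3$ in place of $1/2$, because $H\preceq\kappa H_0$ and $t\ge2\kappa$.

  Suppose that it holds before a round of step (e).
  Then $H\preceq H(t)\preceq2\Hh$, and
  \begin{equation*}
    \sum_k\tr(W_k\Sigma_k)\le\tr(\Hh\iv H)+\theta\kappa\sum_b\tr G_b\le2Nm+\tfrac12 .
  \end{equation*}
  So~\eqref{eq:hyp} holds.
  By~\eqref{eq:approx}, the next model $\Hh_+$ satisfies
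  \begin{equation}\label{eq:slack}
    \pm\big(\Hh_+-H(t/2)\big)\preceq\tfrac18\Hh\preceq\tfrac3{16}H(t)\preceq\tfrac38H(t/2),
  \end{equation}
  which restores~\eqref{eq:inv}.
  There are $O(\log\kappa)$ rounds.
  Dividing $\delta$ equally among them gives $\beta=O(\log(Nn\kappa/\delta))$.

  A round uses $O(\beta^3Nm)$ vectors and products.
  Since $s_k\le4\beta n$, the rest of~\eqref{eq:chol} costs $O(s_k^2n+s_k^3)=O(\beta^2s_kn^2)$.
  With Lemma~\ref{lem:model}, the round costs $O(\beta^5Nn^2m)$.

  At $t=1$ we have $H\preceq H(1)\preceq2H$, so $\frac12H\preceq\Hh\preceq3H$.
  The iteration matrix $I-\frac12\Hh\iv H$ of step (f) is self-adjoint in the inner product of $H$, and its spectrum lies in $[0,5/6]$.
  Hence $O(\log(1/\varepsilon))$ iterations give an $\varepsilon$-solution.
  Each gradient takes a forward simulation, one product with every $W_k$, and an adjoint simulation.
  The simulations cost $O(Nn^2)$. \hfill$\blacksquare$
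\end{pf}

Dense weights take $\Theta(n^2)$ numbers per stage to write down.
The weights~\eqref{eq:ipm} do not, and for them the work can be subquadratic in $n$.
Let $\omega\in(2,3]$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.
One may take $\omega=2.38$~\citep{cw}.
Block recursion gives Cholesky factors and triangular inverses at the same cost.

\begin{thm}\label{thm:fast}
  Let Assumption~\ref{ass} hold for an LTI plant with weights~\eqref{eq:ipm}, and let $Nm\ge n$.
  With probability at least $1-\delta$, an $\varepsilon$-solution is found in
  \begin{equation*}
    \Ot\big(Nm\,(n+n_c)\,n^{\omega-2}\log(1/\varepsilon)\big)
  \end{equation*}
  operations, including the setup.
\end{thm}

\begin{pf}
  We run the same algorithm and batch its products, in the manner of \cite{kg}.
  Applying one matrix of size $O(n)$ to $r$ vectors costs $O((r+n)n^{\omega-1})$.
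  All vectors of step (a) can be processed together, and so can those of step (c) or of one gradient evaluation.
  Each such batch has $\Ot(Nm)$ vectors.

  A batch of products with the $W_k$ involves the fixed matrices $W$ and $C$ and diagonal scalings.
  It costs $\Ot(Nm(n+n_c)n^{\omega-2})$.
  A batch of products with the $E_k$ or $E_k\tp$ involves one matrix for each dyadic length, and costs $\Ot(Nmn^{\omega-1})$.

  The remaining work in Lemma~\ref{lem:model} is $O((r_b+n)n^{\omega-1})$ for a segment with $r_b$ columns or draws, and there are $O(Nm/n)$ segments.
  The rest of~\eqref{eq:chol} costs $O(ns_k^{\omega-1}+s_k^\omega)=\Ot(s_kn^{\omega-1})$.
  The setup costs $\Ot(n^\omega)$.

  Finally,
  \begin{equation*}
    \nabla J(u)=\sum_kZ_k\tp\big(W_k(\bar z_k+Z_ku)+w_k\big)
  \end{equation*}
  takes two sweeps over the segments and three batches.
  The states in $\bar z_k$ are computed once, by doubling.
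  Start with $\bar x_0=x_0$ and $\bar x_k=c_{k-1}$ for $k\ge1$.
  For $i=0,1,\dots$ in turn, add $A^{2^i}\bar x_{k-2^i}$ to $\bar x_k$ simultaneously for all $k\ge2^i$.
  This takes $O(\log2N)$ squarings and batches. \hfill$\blacksquare$
\end{pf}

Theorems~\ref{thm:main} and~\ref{thm:fast} have the following consequences.
\begin{enumerate}[1.]
  \item The Newton systems of an interior-point method share their dynamics.
  The cubic setup is paid once per quadratic program for a time-varying plant, and once offline for an LTI plant.
  \item The weights are accessed only through products.
  For smooth convex stage costs whose Hessians satisfy Assumption~\ref{ass}, a Newton step needs on average $\Ot(m)+O(\log(1/\varepsilon))$ Hessian-vector products per stage.
  Assembling a Hessian takes $n+m$.
  \item For bounded $m$ and $n_c=O(n)$, Theorem~\ref{thm:fast} spends asymptotically less per stage than one dense product $Ax$.
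  \item The exponent in Theorem~\ref{thm:fast} cannot be lowered without solving dense ridge regression faster than matrix multiplication.
  Take $m$ integrator chains of length $n/m$ and $N=n/m+1$, so that the last state lists all earlier inputs.
  Put $W=\text{blkdiag}(0,NI_m)$ and $C=[\,C_x\ \ 0\,]$, with $D_k=I$ at the last stage and $D_k=0$ before it.
  Then~\eqref{eq:lq} contains the system $(NI+C_x\tp C_x)v=h$ for an arbitrary $n\times n$ matrix $C_x$.
\end{enumerate}

\subsection{Numerical Reliability}\label{subsec:bits}

Fact~\ref{fact:brun} shows that a change to Brunovsky coordinates can amplify errors exponentially in $n/m$.
We now show that the present method has no such effect.
We use the standard floating-point model without overflow or underflow~\citep{higham}, classical matrix algorithms, and Gaussian draws rounded to working precision.

\begin{thm}\label{thm:bits}
  Let Assumption~\ref{ass} hold, with the $W_k$ given explicitly.
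  Suppose that $x_0$, all $B_k$, $c_k$, $w_k$, and all transition matrices $A_{k}A_{k-1}\cdots A_j$ have norm at most $\gamma\ge1$.
  Put $M=Nn\kappa\gamma/(\varepsilon\delta)$.
  With $O(\log M)$ bits of precision and $O(\log M)$ iterations of step (f), the algorithm of Theorem~\ref{thm:main} returns $u$ with $\norm{u-u^*}\le\varepsilon$, with probability at least $1-\delta$.
\end{thm}

\begin{pf}
  Let $\epsilon_{\rm m}$ be the unit roundoff.
  Call a quantity \emph{moderate} if its norm is at most $M^{O(1)}$, and \emph{negligible} if its norm is at most $M^{O(1)}\epsilon_{\rm m}$.
  All exponents below are absolute, and we take $\epsilon_{\rm m}=M^{-c'}$ with $c'$ large.
  A single matrix product, triangular solve or Cholesky factorization of negligibly perturbed moderate data has negligible error, provided that the matrix inverted or factored has a moderate inverse~\citep[Chs.~3, 8, 10]{higham}.
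  We must show that these errors do not compound.

  \emph{Long products.}
  Suppose that all contiguous subproducts of $s$ matrices have norm at most $a\ge1$.
  Evaluate their product in any bracketing, with an error of norm at most $e$ in each factor and each multiplication.
  In the expansion of the result, at most $(2s)^i$ terms contain $i$ errors, and each such term has norm at most $a^{i+1}e^i$.
  If $4sae\le1$, the total error is thus at most $4sa^2e$.
  For moderate $s$ and $a$, induction shows that all intermediate results are moderate and all errors negligible.
  The same bound covers exact products of stored factors.
  Hence a linear recursion in which these factors act, from one side or from both, amplifies each local error only moderately.

  Apply this to the maps $(x_k,u_k,u_{k+1},\dots)\mapsto(x_{k+1},u_{k+1},\dots)$ of the homogeneous dynamics.
  It follows that the setup, the products with $E_k$ and $E_k\tp$, and the gradients have negligible errors on moderate arguments.
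  Also, $H_0$ and $1/\theta$ are moderate.

  \emph{The Riccati recursion.}
  Suppose that the stored $L_k$ are moderate.
  Proceed backward in $b$, and add the error made in computing $P_b$ to the state block of $V_b$.
  The stored $P_b$ are then exact for modified weights $V_b'$.
  As long as these weights are moderate and at least $I/2$, we have $P_b\succeq I/2$ and $R_b\succeq I/2$.
  Moreover, $P_b$ is at most the cost of applying zero input, which is moderate.
  The next error is therefore negligible, and the induction continues.

  Let $\Hh'$ be the reduced Hessian of the weights $V_b'$.
  Since $G_b\succeq I$, the difference $\pm(\Hh'-\Hh)$ is at most a negligible multiple of $H_0$.
  Along the closed loop of the modified problem, $x\tp P_bx$ does not increase.
  Its transition matrices are thus moderate, and the bound on long products applies to them.
  So the computed solves and covariances differ negligibly from the exact ones for $\Hh'$.
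  Write $\Xi_b'$ for these exact covariances.
  The stored Cholesky factor is the exact factor of a matrix between $\Xi_b'$ and $\Xi_b'+2\theta I$.

  \emph{One round.}
  Suppose that $\Hh'$ satisfies~\eqref{eq:inv}, as it does initially.
  Define ideal samples by applying the stored factor and the exact $E_k$ to the unrounded Gaussian vectors.
  These samples are exactly Gaussian.
  Their covariances have rank at most $q$ and satisfy~\eqref{eq:hyp} for $\Hh'$.
  Except with probability $\delta/2$ over the whole run, all Gaussian draws are moderate.

  The computed $\hat\tau_k$ differ negligibly from their ideal values, and~\eqref{eq:tau} leaves a margin of $\eta$ for this.
  The $p_{kj}$ are obtained from them exactly, because $\beta$ is a power of two.
  The proof of Theorem~\ref{thm:compress} therefore applies to the ideal columns with the computed probabilities.
  We allot it a total failure probability of $\delta/2$ over all rounds.

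  The matrix factored in~\eqref{eq:chol} is at least $I/N$.
  Also, $\sum_i\ell_{ki}\ell_{ki}\tp\preceq\kappa I$, and $1/p_{kj}$ is moderate.
  Hence the new stored $L_k$ are negligibly far from the ideal ones, and they obey a moderate bound that does not depend on the round.
  This error and that of the next Riccati recursion fit in the margin between $3/8$ in~\eqref{eq:slack} and $1/2$ in~\eqref{eq:inv}.
  So~\eqref{eq:inv} is restored, and errors do not build up across rounds.

  \emph{The final iteration.}
  Since $H\succeq I$, the solution $u^*$ is moderate.
  Each iteration of step (f) multiplies the error in the norm of $H$ by at most $5/6$ and adds a negligible term.
  After $O(\log M)$ iterations, $\norm{u-u^*}\le\varepsilon$. \hfill$\blacksquare$
\end{pf}

For $\norm A\le1$, the hypothesis on transition matrices is automatic.
This includes plants for which Fact~\ref{fact:brun} gives an exponential bound.
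An unstable but stabilizable LTI plant can first be rewritten with $u_k=Fx_k+v_k$, where $F$ is the infinite-horizon optimal gain for unit weights.
Its cost matrix $P$ satisfies
\begin{equation*}
  P=I+F\tp F+(A+BF)\tp P(A+BF).
\end{equation*}
Thus $F$ and all powers of $A+BF$ have norm at most $\norm P^{1/2}$.
The substitution costs $O(n^2m)$ per stage and, after rescaling, multiplies $\kappa$ by at most $(1+\norm F)^4$.

\section{Comparison of operation counts}\label{sec:compare}

Table~\ref{tab} lists the total work for an LTI plant with dense time-varying weights, using classical matrix multiplication.
For $m=1$, $N=n$ and $\kappa=n^2$, the first four entries are of order $n^4$.
Fast multiplication lowers the Riccati count to $n^{1+\omega}$.
Theorem~\ref{thm:main} gives $\Ot(n^3)$ with no fast multiplication, while the weights alone contain $\Theta(n^3)$ numbers.

\begin{table}[hb]
  \centering
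  \begin{tabular}{|l|l|}
    \hline
    Method & Total work\\ \hline
    Riccati recursion & $O(Nn^3)$\\
    Brunovsky Riccati recursion & $O(Nn^3)$\\
    Condensing & $O(N^2n^2m+N^3m^3)$\\
    Conjugate gradients & $O(Nn^2\sqrt\kappa)$\\
    Theorem~\ref{thm:main}, with setup & $\Ot(n^3+Nn^2m)$\\ \hline
  \end{tabular}
  \caption{The last two rows are for fixed accuracy. Conjugate gradients are preconditioned by $H_0$, whose factorization is not counted.}
  \label{tab}
\end{table}

The comparison is asymptotic, and no numerical experiments were run.
The constants and logarithmic factors in the proofs are large, so we do not claim a speedup at the dimensions of current embedded MPC.
Unlike the Riccati recursion, the method does not return the cost-to-go matrices of~\eqref{eq:lq}.

\section{Conclusion}

After a one-time setup on the dynamics, convex LQ problems with dense time-varying weights can be solved with high probability in $O(n^2m)$ work per stage, up to polylogarithmic factors.
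The method compresses the weights by randomly truncated Cholesky factorizations, condenses the compressed problem in segments, and uses the result as a preconditioner.
It needs no canonical form, and logarithmic precision suffices when the data and transition matrices are polynomially bounded.
We leave open a deterministic counterpart, the case of indefinite stage costs with a positive definite reduced Hessian, and the sampling rates needed in practice.

\section*{DECLARATION OF GENERATIVE AI USE}
This paper, including its proofs, was produced by an AI system (Claude).

\appendix
\section{Proof of Lemma~\ref{lem:residual}}\label{app}

\begin{pf}
  Drop the index $k$, and let $S$ consist of the first $s$ samples. Put
  \begin{equation*}
  \begin{gathered}
    Y=W^{1/2}S,\qquad \Theta=W^{1/2}\Sigma W^{1/2},\\
    \Pi=\eta(YY\tp+\eta I)\iv .
  \end{gathered}
  \end{equation*}
  Since $Y(Y\tp Y+\eta I)\iv Y\tp=I-\Pi$, equation~\eqref{eq:chol} gives $W^{(s)}=W^{1/2}\Pi W^{1/2}\succeq0$.
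  The left side of~\eqref{eq:residual} therefore equals $\norm{\Pi^{1/2}\Theta\Pi^{1/2}}$.
  We have $\Pi\preceq I$ and $\Pi^{1/2}YY\tp\Pi^{1/2}\preceq\eta I$, so it suffices to prove
  \begin{equation}\label{eq:goal}
    \Theta\preceq\tfrac2sYY\tp+\lambda I .
  \end{equation}

  We may assume $\Theta\ne0$.
  The columns of $Y$ are independent $\mathcal N(0,\Theta)$ vectors, so we may work in the range of $\Theta$, which has dimension at most $q$.
  The columns $v_i$ of $(\Theta+\lambda I)^{-1/2}Y$ have covariance $\Theta'=\Theta(\Theta+\lambda I)\iv\preceq I$.
  Its trace is at most $q$, and at most $\tau/\lambda$ when $\lambda>0$.
  In both cases of the lemma, $\tr\Theta'\le s/\beta$.
  For $X_i=v_iv_i\tp$, the Gaussian fourth-moment formula gives
  \begin{equation*}
    \Ex X_i^2=(\tr\Theta')\Theta'+2\Theta'^2\preceq(3s/\beta)I .
  \end{equation*}
  Let $\alpha>0$.
  The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ for $x>0$ yield
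  \begin{equation*}
    \log\Ex e^{-\alpha X_i}\preceq-\alpha\Theta'+\frac{3\alpha^2s}{2\beta}I .
  \end{equation*}
  Applying Fact~\ref{fact:prob}(iii) to one summand at a time, we obtain
  \begin{equation*}
    \Ex\tr\exp\Big(\alpha\sum_{i\le s}(\Theta'-X_i)\Big)\le q\exp\Big(\frac{3\alpha^2s^2}{2\beta}\Big).
  \end{equation*}
  Take $\alpha=\beta/(6s)$.
  By Markov's inequality, $\sum_i(\Theta'-X_i)\preceq(s/2)I$ except with probability $qe^{-\beta/24}$.
  Multiplying on both sides by $(\Theta+\lambda I)^{1/2}$ gives
  \begin{equation*}
    s\Theta-YY\tp\preceq\tfrac s2(\Theta+\lambda I),
  \end{equation*}
  which is~\eqref{eq:goal}. \hfill$\blacksquare$
\end{pf}

\end{document}
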